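# Tight Limits of Random Perturbation for Task Planning with Underestimated Sub-Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tree search underestimates a sub-tree that it has not optimized for long enough, and random perturbation has been proposed as a remedy. We determine how much any such remedy can achieve in a query model with deterministic rewards. The tree has unknown shape, at most $N$ leaves, and at most $H$ decisions and $L$ units of computation per branch. Spending $t$ units on the optimal branch yields at least a fraction $(t/L)^\beta$ of its value. Let the budget satisfy $\max(N,L)\le T\le NL$, and put $x=NL/T$. With no limit on the number of actions, the best deterministic planner guarantees a fraction $\Theta(x^{-\beta})$ of the optimal value. Randomization improves this, in expectation, by the factor $\Theta(x^{\beta\rho^H})$, where $\rho=\beta/(1+\beta)$. The gain is therefore constant after $O(\log\log x)$ decisions. We also obtain the tight order for $A$ actions when $N$ is a power of $A$. Finally, with unlimited actions and fixed $H$, the best worst-case probability of finding an optimal plan is $(1+o(1))(H/x)^H$ as $x$ and $T/L$ tend to infinity.**

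## I. Introduction

In task and motion planning (TAMP), a planner learns the worth of a symbolic choice only by computing. It must run a motion planner, discover which operations become feasible next, and continue from there. A low estimate may thus indicate either a poor sub-tree or a good one that has received too little work.

Jin, Park, and Lee [1] identified this *optimization error* as a weakness of Monte-Carlo tree search. Their perturbation-based best-arm identification (PBAI) randomizes the confidence bounds, so that an underestimated sub-tree has a chance to be explored. They state an exponential bound on the probability of a large simple regret, and they report faster convergence than unperturbed search on problems with deterministic rewards.

This raises the question of how much a better perturbation could gain. With deterministic rewards, exhaustive search eventually has no error, so the question concerns smaller budgets. For a single decision, the theory of improving bandits gives an encouraging answer: randomization reduces the approximation factor for $N$ options from $N$ to $\sqrt N$ [2]–[5]. A task tree, however, reveals later options only after work has been spent on earlier ones.

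In this paper, we show that this difference removes most of the gain. Under linear growth ($\beta=1$), with unlimited actions and $T=L\ge N$, the optimal randomized approximation factor for $H$ decisions is
$$\Theta\big(N^{1-2^{-H}}\big),$$
while the deterministic factor remains $\Theta(N)$. Our impossibility results cover every planner in the model, including PBAI with any perturbation law.

We make two contributions. First, we determine the optimal expected value up to constants depending only on $\beta$, whenever $N=A^h$ and $T\ge\max(L,hN)$. It is attained by a perturbed optimistic search that does not know the optimal value. Second, for unlimited actions and $T\ge\max(N,2L)$, we determine the optimal success probability for every $H$, up to constant factors in the budget and in the probability. For fixed $H$ we also find its asymptotic leading constant.

## II. Related Work

### A. Search in Unknown Trees

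Best-first search with an optimistic bound goes back to A* [6] and underlies optimistic planning [7]. Toussaint et al. [8] model TAMP by trees whose nodes need an unknown amount of computation before their children become available. Our model takes the same view of computation. Random exploration and pruning of unknown trees are classical [9], [10]. The lower bounds of [11], [12] concern particular UCT-type algorithms, and those of [13] concern a known tree with independent random rewards.

### B. Improving Bandits

The closest results concern $N$ arms whose values grow with the effort spent on them. For concave growth, the deterministic approximation factor is $\Theta(N)$ [2]. Blum and Ravichandran [3] proved a randomized lower bound of $\Omega(\sqrt N)$ and matched it when the optimal value is known. Blum et al. [4] introduced the power envelope that we use, and obtained $\Theta(N^{\beta/(1+\beta)})$ for $\beta\le1$. Li [5] showed that, without noise, the scale, curvature, and horizon need not be known.

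These results correspond to $H=1$, and we do not claim that case as new. Each stage of our first hard environment adapts the instance of [3], [4]. What is new is the dependence on depth and branching, the planner that matches it on all trees, and the results on success probability. Our doubly exponential sequence of scales resembles the minimax grid for batched bandits [14].

## III. Problem Formulation

Fix $\beta>0$ and integers $A,N\ge2$ and $H,L\ge1$. An *instance* is a rooted ordered tree with a value $f(v)\ge0$ at each node. An edge is one unit of computation, such as one motion-planner step, and $f(v)$ is the reward of the partial plan available at $v$. We write $|v|$ for the depth of $v$. A node with at least two children is a *decision node*. We require the following.

- The tree has at most $N$ leaves and depth at most $L$.
- Each node has at most $A$ children.
- Each root-to-leaf path has at most $H$ decision nodes.

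Taking $A=N$ places no limit on the number of actions.

Let $V_\star=\max_v f(v)>0$. We bound the optimization error by assuming that some node $v_\star$ with $f(v_\star)=V_\star$ satisfies
$$f(u)\ge(|u|/L)^\beta V_\star\quad\text{for all }u\text{ on the path from the root to }v_\star. \tag{1}$$
Nothing is assumed about other branches. For example, (1) holds with $\beta=1$ if the value is concave along the optimal path.

A *planner* knows $\beta,A,N,H,L,T$ and initially sees only the root. *Expanding* a seen node reveals its children and their values. After at most $T$ expansions, the planner returns a seen node $\hat v$. The instance is fixed before the planner draws its random numbers. Here $T$ counts units of computation, whereas an iteration in [1] is a whole descent of the tree.

We study
$$\alpha_{\rm rand}=\sup_{\text{planner}}\ \inf_{\text{instance}}\frac{\mathbb E f(\hat v)}{V_\star},\qquad 
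\pi_t=\sup_{\text{planner}}\ \inf_{\text{instance}}\mathbb P\Big(f(\hat v)\ge (t/L)^\beta V_\star\Big),$$
where $t\in\{1,\dots,L\}$. Let $\alpha_{\rm det}$ be the first quantity restricted to deterministic planners. The second is the best probability of a simple regret at most $(1-(t/L)^\beta)V_\star$. In particular, $\pi_L$ is the best probability of returning an optimal plan.

### A. Overview

For the results on expected value, let $N=A^h$ with $h$ an integer. Split the $H$ decisions into $m=\lceil H/h\rceil$ consecutive *blocks*. Their lengths are $h_j=h$ for $j<m$ and $h_m=H-(m-1)h$. Define
$$M_j=A^{h_j},\qquad x_j=\max\Big(1,\frac{M_jL}{T}\Big),\qquad \rho=\frac{\beta}{1+\beta},\qquad \Phi=\prod_{j=1}^m x_j^{-\rho^j}. \tag{2}$$
Then $x_1\ge\dots\ge x_m$, and every instance has at most $\min(N,A^H)=M_1$ leaves.

For $T\ge\max(L,hN)$, we will show that $\alpha_{\rm rand}=\Theta(\Phi)$ and $\alpha_{\rm det}=\Theta(x_1^{-\beta})$. Constants in $\Theta(\cdot)$ depend only on $\beta$. Section IV gives the planner, and Section V gives the hard instances. All proofs are in the Appendix.

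## IV. Perturbed Optimistic Search

### A. Value Estimation

Assumption (1) supplies an upper bound that accounts for optimization error:
$$U(v)=f(v)\,(L/|v|)^\beta,\qquad U(\text{root})=\infty .$$
Let $\mathcal C$ be the *critical sub-tree*, consisting of the nodes $v$ such that $U\ge V_\star$ along the whole path from the root to $v$. It contains $v_\star$, and each $v\in\mathcal C$ has $f(v)\ge(|v|/L)^\beta V_\star$. The planner does not know $\mathcal C$.

### B. Action Selection

The *address* of a node is the sequence of child indices chosen at the decision nodes above it. It is a word over $[A]=\{1,\dots,A\}$ of length at most $H$.

Put $H_0=0$ and $H_j=h_1+\dots+h_j$. Given probabilities $p_1,\dots,p_m$, assign an independent coin $g(w)\sim\mathrm{Bernoulli}(p_j)$ to every word $w\in[A]^{H_j}$. Each coin is drawn when first needed and is never redrawn.

A word of length $H_j$ is *live* if $g=1$ on its prefixes of lengths $H_1,\dots,H_j$. A node whose address has length in $(H_{j-1},H_j]$ is *allowed* if that address is a prefix of a live word of length $H_j$. Nodes with an empty address are always allowed. Every ancestor of an allowed node is then allowed.

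### C. Proposed Algorithm

The *ladder* of a sequence $\xi_1\ge\dots\ge\xi_s\ge1$ is defined by
$$z_{s+1}=1,\qquad z_j^{1+\beta}=z_{j+1}^\beta/\xi_j . \tag{3}$$

**Algorithm 1: Perturbed Optimistic Search**

1. Compute the ladder $z$ of $\xi_j=2^{1+\beta}x_j$, $j=1,\dots,m$.
2. If $z_2<2z_1$, set every $p_j=1$. Otherwise, set $p_j=(2z_j/z_{j+1})^\beta$.
3. For $T$ rounds, expand a seen, allowed, unexpanded node with the largest $U$. Stop early if there is none.
4. Return a seen node with the largest $f$.

The proof of Theorem 1 verifies that $p_j\le1$.

### D. Theoretical Analysis

The first lemma solves (3). The other two concern Steps 3 and 4.

**Lemma 1.** *Every ladder satisfies $z_1^\beta=\prod_{j=1}^s\xi_j^{-\rho^j}$, and $(z_{j+1}/z_j)^\beta=\xi_jz_j\ge1$ for $j\le s$.*

**Lemma 2.** *Let $\mathcal D$ be the set of allowed critical nodes, and let $0<d\le L$. Suppose that $\mathcal D$ has at most $T$ nodes of depth less than $d$, and that it contains $v_\star$ or a node of depth at least $d$. Then $f(\hat v)\ge(d/L)^\beta V_\star$.*

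**Lemma 3.** *Let $T\ge L$ and $0<d_1\le\dots\le d_{m+1}\le L/2$. If $p_j=(d_j/d_{j+1})^\beta$ and $\sum_{j=1}^m p_jM_jd_j\le T/8$, then $\mathbb E f(\hat v)\ge\frac12(d_1/L)^\beta V_\star$.*

Lemma 3 rests on a dichotomy at each block. Either a wrong branch runs long enough to provide a valuable plan itself, or the surviving wrong branches are cheap to exhaust.

**Theorem 1.** *Let $N=A^h$ and $T\ge\max(L,N)$. On every instance, Algorithm 1 satisfies*
$$\mathbb E f(\hat v)\ge 2^{-1-\beta(2\beta+5)}\,\Phi\,V_\star .$$
*The deterministic search with all $p_j=1$ satisfies $f(\hat v)\ge(2x_1)^{-\beta}V_\star$. Both claims remain true if $N$ bounds only the number of leaves of $\mathcal C$.*

## V. Optimality Results

### A. Hard Environments

*1) Corridor World:* Choose $s\le m$ and integers $1\le n_j\le M_j$ and $\ell_j\ge1$ for $j\le s$. Stage $j$ begins with a sub-tree of the complete $A$-ary tree that has $n_j$ leaves, all $h_j$ levels below the root of the stage. Below each of these hangs a *corridor*, which is a path of $\ell_j$ further nodes.

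The end of one corridor, chosen uniformly and independently of the other stages, is *gate $j$*. It is the root of stage $j+1$, and the other corridors are dead ends. Below gate $s$, a single path continues to depth $L$. Every node has value $(|v|/L)^\beta$.

The corridors of stage $j$ end at depth $t_j=\sum_{i\le j}(h_i+\ell_i)$. If $\sum_j n_j\le N$ and $t_s\le L$, this is a valid instance with $V_\star=1$.

*2) Hidden-Door World:* Let $A=N$, $1\le s\le\min(H,N,t-1)$, and $n=\lfloor N/s\rfloor$. Choose depths $1\le\tau_1<\dots<\tau_s\le t-1$ and indices $i_1,\dots,i_s\in[n]$, uniformly among all such choices. Door 0 is the root.

For $j=1,\dots,s$, door $j-1$ has $n$ children, each of which starts a corridor. Corridor $i_j$ ends at depth $\tau_j$ in *door $j$*. The others end in leaves at depth $t-1$. Door $s$ has one child, a leaf of value 1. All other nodes have value $(|v|/L)^\beta$. This is a valid instance with $V_\star=1$.

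**Lemma 4.** *In Corridor World, every planner expands gate $i$ with probability at most $\prod_{j\le i}T/(n_j\ell_j)$.*

**Lemma 5.** *In Hidden-Door World, every planner obtains a value of at least $(t/L)^\beta$ with probability at most $\big(T/(n(t-s))\big)^s$.*

### B. Results and Analysis

We first consider the expected value.

**Theorem 2.** *Let $N=A^h$ and $T\ge\max(L,hN)$. There is a constant $C_\beta$, depending only on $\beta$, such that every planner has*

- *an instance on which $\mathbb E f(\hat v)\le C_\beta\Phi V_\star$, and*
- *an instance on which $f(\hat v)\le(4/x_1)^\beta V_\star$ with probability at least $1/2$.*

*Consequently, $\alpha_{\rm rand}=\Theta(\Phi)$ and $\alpha_{\rm det}=\Theta(x_1^{-\beta})$.*

**Corollary 1.** *If in addition $H=mh$ and $x=NL/T\ge1$, then*
$$\alpha_{\rm rand}=\Theta\big(x^{-\beta(1-\rho^m)}\big),\qquad \frac{\alpha_{\rm rand}}{\alpha_{\rm det}}=\Theta\big(x^{\beta\rho^m}\big).$$
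*With unlimited actions, $m=H$.*

Table I shows how quickly the gain disappears. The second claim of Theorem 2 also shows that, at any depth, randomization improves a guarantee of confidence above $1/2$ by at most a constant factor.

TABLE I: Order of the optimal approximation factor ($\beta=1$, $A=N$, $T=L\ge N$)

| Decisions $H$ | Deterministic | Randomized |
|---|---|---|
| 1 (cf. [2]–[5]) | $N$ | $N^{1/2}$ |
| 2 | $N$ | $N^{3/4}$ |
| 3 | $N$ | $N^{7/8}$ |
| $\ge\log_2\log_2N$ | $N$ | $N$ |

The loss is caused by the unknown shape. A planner that knew the shape could treat the root-to-leaf paths as separate arms and obtain the $H=1$ guarantee at every depth.

We next consider the success probability, which is the form of guarantee used in [1]. Define
$$\Psi_H(y)=\begin{cases}(H/y)^H,& H\le y/e,\\ e^{-y/e},& H>y/e.\end{cases}$$

**Theorem 3.** *Let $A=N$, $T\ge\max(N,2t)$, and $y=Nt/T$. For every $H\ge1$,*
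$$\tfrac12\,\Psi_H(8ey)\le\pi_t\le e\,\Psi_H(y/4).$$

**Theorem 4.** *Under the assumptions of Theorem 3, fix $H$ and let $y\to\infty$ and $T/t\to\infty$. Then*
$$\pi_t=(1+o(1))\,(H/y)^H .$$

Exhaustive search to depth $t$ takes at most $Nt$ expansions. If the budget is smaller by a large factor $y$, the best success probability is of order $1/y$ for one decision. For $H\ge y$ it is $e^{-\Theta(y)}$.

## VI. Conclusions

We determined how much random perturbation can help against optimization error, for deterministic rewards under the envelope (1) and the stated conditions on the budget. The gain in expected value is polynomial, but each block of $\log_AN$ decisions multiplies its exponent by $\beta/(1+\beta)$. A perturbation that is drawn once and combined with an optimistic bound attains this limit. Our hard instances are abstract computation trees. Noisy rewards and additional geometric structure are outside these results.

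## Appendix: Proofs

**Proof of Lemma 1.** By (3), $z_j^\beta=(z_{j+1}^\beta/\xi_j)^\rho$. Hence $z_j^\beta=\prod_{i=j}^s\xi_i^{-\rho^{i-j+1}}$. This is at least $\xi_j^{-\beta}$, because $1\le\xi_i\le\xi_j$ for $i\ge j$ and $\sum_{k\ge1}\rho^k=\beta$. Thus $\xi_jz_j\ge1$. The remaining identity is a rearrangement of (3). ∎

**Proof of Lemma 2.** The set $\mathcal D$ is closed under taking ancestors. While it has an unexpanded node, a shallowest such node is seen and has $U\ge V_\star$. The node selected in Step 3 is therefore allowed and has $U\ge V_\star$. By induction, it is the root or has its parent in $\mathcal D$, so it belongs to $\mathcal D$.

If a node of $\mathcal D$ of depth at least $d$ is ever seen, its value proves the claim. Suppose that none is. If $\mathcal D$ were not fully expanded at the end, the $T$ expanded nodes and one more seen node would give $T+1$ nodes of $\mathcal D$ of depth less than $d$. This is impossible, so all of $\mathcal D$ is seen. It then has no node of depth at least $d$, and by assumption it contains $v_\star$. ∎

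**Proof of Lemma 3.** Extend the address of $v_\star$ to a word $w_\star\in[A]^H$. Call the coins of its prefixes of lengths $H_1,\dots,H_m$ the *spine coins*. Call a node a *spine node* if its address is a prefix of $w_\star$. The addresses of two distinct nodes of equal depth differ at a position present in both. Hence there is at most one spine node per depth.

Every other node belongs to a *group* $j$, the block in which its address first differs from $w_\star$. Let $G_j$ be the set of critical nodes of group $j$ that would be allowed if all spine coins were 1. It depends only on the non-spine coins. The definition of allowed nodes gives three facts.

- Every allowed critical node of group $j$ lies in $G_j$.
- All of $G_j$ is allowed if the first $j-1$ spine coins are 1.
- The node $v_\star$ is allowed if all spine coins are 1.

Let $S_j$ be the set of words $w\in[A]^{H_j}$ that first differ from $w_\star$ in block $j$ and have $g(w)=1$. Let $W_j$ be $|S_j|$ plus the number of leaves of $\mathcal C$ whose address strictly extends a word of $S_j$. The first term has mean at most $p_jM_j$. The second is zero for $j=m$, and has mean at most $p_jN=p_jM_j$ for $j<m$. So $\mathbb EW_j\le2p_jM_j$.

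At each depth, $G_j$ has at most $W_j$ nodes. Indeed, if the address of such a node has length at most $H_j$, it is a prefix of a word of $S_j$. Otherwise, the node's sub-tree contains a counted leaf. Distinct nodes of equal depth give distinct words or leaves.

By Markov's inequality, the event $\mathcal E=\{\sum_jW_jd_j\le T/2\}$ has probability at least $1/2$. It depends only on the non-spine coins. Fix those coins so that $\mathcal E$ holds. Let $J$ be the first $j$ for which $G_j$ has a node of depth at least $d_j$, with $J=m+1$ if there is none.

We count the allowed critical nodes of depth less than $d_J$. Those in group $j$ have depth in $[1,d_j)$. For $j<J$ this follows from the choice of $J$, and for $j\ge J$ it follows from $d_J\le d_j$. The groups thus contribute at most $\lfloor\sum_jW_jd_j\rfloor\le\lfloor T/2\rfloor$ nodes. The spine contributes at most $\lceil L/2\rceil\le\lceil T/2\rceil$. The total is at most $T$.

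The first $J-1$ spine coins all equal 1 with conditional probability $\prod_{j<J}p_j=(d_1/d_J)^\beta$. On this event, Lemma 2 applies with $d=d_J$. The conditional expected value is therefore at least
$$(d_1/d_J)^\beta(d_J/L)^\beta V_\star=(d_1/L)^\beta V_\star .$$
Multiplying by $\mathbb P(\mathcal E)\ge1/2$ completes the proof. ∎

**Proof of Theorem 1.** First let all $p_j=1$, and put $d=\min(L,\lfloor T/M_1\rfloor)$. Since $T\ge M_1$, we have $d\ge L/(2x_1)$. The tree $\mathcal C$ has at most $M_1$ nodes per depth, so Lemma 2 gives the deterministic claim.

For the ladder in Algorithm 1, Lemma 1 gives
$$z_1^\beta\ge2^{-\beta(1+\beta)}\Phi. \tag{4}$$
If $z_2<2z_1$, then $\xi_1z_1<2^\beta$, which means $z_1<1/(2x_1)$. The deterministic claim and (4) settle this case.

Otherwise, $\xi_1z_1\ge2^\beta$. Since $\xi_j=\xi_1$ for $j<m$ and $z_j$ is nondecreasing, $\xi_jz_j\ge2^\beta$ for all $j<m$. Also $\xi_mz_m=\xi_m^\rho\ge2^\beta$. Hence $p_j=2^\beta/(\xi_jz_j)\le1$ for every $j$.

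Set $d_j=2^{-\beta-3-j}z_jL$. Then $p_j=(d_j/d_{j+1})^\beta$, so the $d_j$ are nondecreasing, and $d_{m+1}\le L/2$. Moreover,
$$\sum_jp_jM_jd_j=\sum_j2^{-3-j}M_jL/\xi_j\le T/8 .$$
Lemma 3 gives $\mathbb Ef(\hat v)\ge2^{-1-\beta(\beta+4)}z_1^\beta V_\star$, and (4) finishes the proof. The bound $N$ was applied only to the leaves of $\mathcal C$. ∎

**Proof of Lemma 4.** Fix the planner's random numbers and the first $j-1$ gates. These determine whether gate $j-1$ is expanded, where gate 0 is the root. If it is not, gate $j$ is not expanded either.

Now run the planner on the tree in which every corridor of stage $j$ is a dead end. The actual run agrees with this run until gate $j$ is expanded. Expanding the end of a corridor requires expanding all of its $\ell_j$ nodes, so this run expands at most $T/\ell_j$ of the ends. Gate $j$ is among them with probability at most $T/(n_j\ell_j)$. The claim follows by induction on $j$. ∎

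**Proof of Lemma 5.** Fix the planner's random numbers. Only the child of door $s$ has value at least $(t/L)^\beta$, so success requires expanding doors $1,\dots,s$ in order.

The $s$ rounds in which these doors are first expanded determine all the $\tau_j$ and $i_j$. To see this, replay the planner. The response at a door is known from its number, and the response at any other corridor node is known from its depth. The replay therefore identifies the node expanded in each of the $s$ rounds.

Thus the planner succeeds for at most $\binom Ts$ of the $n^s\binom{t-1}{s}$ equally likely choices. The ratio is at most $T^s/(n^s(t-s)^s)$. ∎

**Proof of Theorem 2 and Corollary 1.** Put $c=2^{\beta+2}$. Let $s$ be the largest index in $\{1,\dots,m\}$ with $x_s\ge(4c2^s)^{1+\beta}$, or $s=0$ if there is none. Let $z$ be the ladder of $x_1,\dots,x_s$. By Lemma 1 and the maximality of $s$,
$$z_1^\beta=\Phi\prod_{j=s+1}^m x_j^{\rho^j}\le\Phi\prod_{j\ge1}(4c2^j)^{(1+\beta)\rho^j}. \tag{5}$$
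The last product is finite and depends only on $\beta$. If $s=0$, then $z_1=1$, and the first claim follows from $f(\hat v)\le V_\star$.

For $s\ge1$, use Corridor World with
$$n_j=\lfloor2^{-j}M_j\rfloor,\qquad \ell_j=\lceil c2^jz_jL\rceil .$$
We check that it is valid. Clearly $\sum_jn_j\le N$. For $j\le s$ we have $x_j=M_jL/T$ and $M_j\ge x_j\ge2^j$, so $n_j\ge2^{-j-1}M_j$ and $n_j\ge1$. Lemma 1 gives
$$z_jL\ge z_1L\ge L/x_1=T/M_1\ge h\ge1 .$$
It follows that $h_j+\ell_j\le2c2^jz_jL$. Summing, and using that $z_j$ is nondecreasing, we get
$$t_j\le4c2^jz_jL. \tag{6}$$
Since $z_s=x_s^{-1/(1+\beta)}$, the choice of $s$ gives $t_s\le L$, as required. With $t_{s+1}=L$, inequality (6) also holds for $j=s+1$.

By Lemma 1, the factors in Lemma 4 satisfy
$$\frac{T}{n_j\ell_j}\le\frac{2}{c\,x_jz_j}=2^{-\beta-1}\Big(\frac{z_j}{z_{j+1}}\Big)^\beta .$$
A planner that expands exactly $i$ of the gates $1,\dots,s$ sees no node deeper than $t_{i+1}$. Therefore
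$$\mathbb Ef(\hat v)\le\sum_{i=0}^s\big(4c2^{i+1}z_{i+1}\big)^\beta\,2^{-(\beta+1)i}\Big(\frac{z_1}{z_{i+1}}\Big)^\beta\le2(8c)^\beta z_1^\beta .$$
This is an average over the gates, so the same bound holds for some fixed choice of gates. With (5), this proves the first claim.

The second claim is trivial if $x_1\le4$. Otherwise, use one stage with $n_1=M_1$ and $\ell_1=\lceil2T/M_1\rceil$. Then $t_1\le4T/M_1=4L/x_1<L$. By Lemma 4, some fixed gate is left unexpanded with probability at least $1/2$, and in that case $f(\hat v)\le(4/x_1)^\beta$. For a deterministic planner, this probability must be 1.

Theorem 1 supplies the matching guarantees. Corollary 1 follows from $\sum_{j=1}^m\rho^j=\beta(1-\rho^m)$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $s=\min(H,\lfloor y/(4e)\rfloor)$. If $s=0$, the claimed bound exceeds 1. Otherwise, $y\le\min(N,t)$ implies $s\le\min(N,t)/2$. Hence $\lfloor N/s\rfloor\ge N/(2s)$ and $t-s\ge t/2$, and Lemma 5 gives $\pi_t\le(4s/y)^s$. If $H\le y/(4e)$, this equals $\Psi_H(y/4)$. If not, it is at most $e^{-s}\le e^{1-y/(4e)}$.

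*Lower bound.* Let $P$ be a root-to-leaf path through $v_\star$, cut off below depth $t$. By (1), seeing all of $P$ suffices for success.

Put $\sigma=\min(H,8y)$, $p=\sigma/(8y)$, and $q=e^{-\sigma/t}$. Independently keep each child of a decision node with probability $pq$, and each only child with probability $q$. The root is always kept. A node *survives* if it and all its ancestors are kept. The planner expands surviving nodes of depth less than $t$ until none remains or the budget ends.

All of $P$ survives with probability at least $p^He^{-\sigma}$. Condition on this event. Every node outside $P$ of depth less than $t$ lies on a chain that starts at a child of a decision node, outside $P$, and continues through only children. There are at most $2N$ such chains. The $i$th node of a chain survives with probability at most $pq^i$. The expected number of these survivors is at most
$$2Np\sum_{i\ge1}q^i\le2Npt/\sigma=T/4 .$$
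With conditional probability at least $1/2$, there are at most $T/2$ of them. The path $P$ needs at most $t\le T/2$ expansions, so it is then seen in full. Thus $\pi_t\ge\frac12p^He^{-\sigma}=\frac12\Psi_H(8ey)$. ∎

**Proof of Theorem 4.** Since $N,t\ge y\to\infty$, Lemma 5 with $s=H$ gives $\pi_t\le(1+o(1))(H/y)^H$.

For the converse, define $P$ as above. Put $B=\lfloor T/t\rfloor=(1-o(1))N/y$ and $\delta=y^{-1/3}$. Call a node *wide* if it has at least $\delta N$ children. For large $y$ we have $\delta N\ge\max(B,2)$. We run Planner I with probability $1-\sqrt\delta$, and Planner II otherwise.

*Planner I* keeps a beam of at most $B$ nodes, starting from the root. At each depth $0,\dots,t-1$, it expands the whole beam. If a beam node is wide, it takes the first such node and replaces the entire beam by a uniformly random set of $B$ of its children. Otherwise, the new beam consists of the children of those beam nodes that have exactly one child. It uses at most $Bt\le T$ expansions.

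Suppose that $P$ has $H$ wide nodes at depths less than $t$, with $k_1,\dots,k_H$ children. These are all of its decision nodes, and counting leaves gives $\sum_jk_j\le N+H$. At each of them, at most $1/\delta$ children have a sub-tree that contains a wide node, since each such sub-tree has at least $\delta N$ leaves. The sample contains the child on $P$, and no other child of this kind, with probability at least
$$\frac B{k_j}\Big(1-\frac{B}{\delta k_j}\Big)\ge\frac B{k_j}\big(1-y^{-1/3}\big).$$
If this happens all $H$ times, the beam follows $P$ to its end. By the inequality of arithmetic and geometric means, the success probability is at least
$$\big(1-y^{-1/3}\big)^H\Big(\frac{BH}{N+H}\Big)^H=(1-o(1))(H/y)^H .$$

*Planner II* prunes independently as in the proof of Theorem 3, with different probabilities. Let $p=1/(4(H+1)y)$. It keeps children of wide nodes with probability $p$, children of other decision nodes with probability $p/\delta$, and only children with probability 1.

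Suppose that $P$ has at most $H-1$ wide nodes at depths less than $t$. Then $P$ survives with probability at least $p^H/\delta$. Condition on this event and fix a depth less than $t$. The chains that start directly at a given decision node of $P$ contribute at most $pN$ expected survivors at this depth, whether or not that node is wide. At most $N$ other nodes outside $P$ lie at this depth. Each must pass at least two random tests outside $P$, and so survives with probability at most $(p/\delta)^2\le p$.

Summing over depths, the expected number of survivors outside $P$ is at most $(H+1)pNt=T/4$. As before, Planner II succeeds with probability at least $p^H/(2\delta)$. In this case the mixture succeeds with probability at least
$$\frac{p^H}{2\sqrt\delta}=\frac{y^{1/6}}{2(4H+4)^H}\,y^{-H},$$
which exceeds $(H/y)^H$ for large $y$. The two cases cover every instance. ∎
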